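\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs,array,xcolor}
\usepackage[colorlinks=true,linkcolor=blue!45!black,citecolor=blue!45!black,urlcolor=blue!45!black]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Ps}{\mathbb P_\star}
\newcommand{\Es}{\mathbb E_\star}
\newcommand{\Poi}{\operatorname{Poisson}}
\newcommand{\ind}{\mathbf 1}

\title[The Poisson Width Criterion in Random $K$-SAT]{A Short Proof of the Poisson Width Criterion in Critical Random $K$-SAT}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
Let $X$ be the number of solutions of a random $K$-SAT formula on $N$ variables, with independent clauses on $K$ distinct variables each, and suppose that $\E X\to\lambda\in(0,\infty)$. Liu and Zhao showed that three conditions are equivalent: $N2^{-K}\to0$, $\E[X(X-1)]\to\lambda^2$, and convergence of $X$ to $\Poi(\lambda)$. We give a short elementary proof of their theorem, valid for every width sequence $2\le K\le N$. For sufficiency, we resample the clauses that a fixed assignment falsifies and read off the recursion for the Poisson probabilities. The number of clauses stays fixed, and no Poisson approximation theorem is used. For necessity, one second-moment count of subcubes handles all widths with $N2^{-K}$ bounded away from zero. No limit has to be computed at the boundary $K=\log_2N+O(1)$.
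\end{abstract}
\maketitle

\section{Introduction}
How much must one know about the solution space of random $K$-SAT to decide whether its size is asymptotically Poisson? A Poisson variable is characterized by the fact that size-biasing adds one to it. For a solution count, size-biasing amounts to planting a solution. It is therefore enough to decide whether the planted solution brings other solutions with it.

Take $M$ independent clauses of width $K$ on $N$ variables, and assume that the expected number of solutions tends to some $\lambda\in(0,\infty)$. Liu and Zhao~\cite{LZ} proved that the count is asymptotically $\Poi(\lambda)$ exactly when
\[
 a_N=N2^{-K}
\]
tends to zero, and that this is also the condition for its second factorial moment to tend to $\lambda^2$. The purpose of this note is to give a simpler proof of that theorem.

\subsection{Background and related work}
The condition $a_N\to0$ goes back to Frieze and Wormald~\cite{FW}, who used it to prove a sharp satisfiability threshold. Coja-Oghlan and Frieze~\cite{CF} obtained a Poisson limit inside the critical window when literals are drawn with replacement; see \cite[Section~1.1]{LZ} for the range of widths covered. Liu, Gao, and Xu~\cite{LGX} found the threshold, within a wider window, for $K\ge(1/2+\epsilon)\log_2N$.

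For clauses on distinct variables, Fang et al.~\cite[Lemma~3 and Theorem~4]{FLL} proved the Poisson limit at $K=\lceil(1+\epsilon)\log_2N\rceil$. They estimate the second moment, pass to a Poisson number of clauses, apply the Stein--Chen bound for positively related indicators, and return to $M$ clauses by a sandwich argument. Zhao~\cite{Zhao} studied the geometry of the solutions at the same width.

Liu and Zhao~\cite{LZ} extended this route to the whole range $a_N\to0$ and proved the converse. When $a_N\to a\in(0,\infty)$, their converse uses the exact limit of the second moment, a Poisson limit for the number of free coordinates of a planted solution, and a lemma showing that these coordinates can be flipped together. A separate argument treats $a_N\to\infty$.

Two ideas below are borrowed. From \cite[Section~4]{LZ} we take the use of clauses with a single true literal, and the observation that a cube of $2^d$ solutions is too likely under the planted law to fit a Poisson tail. The comparison of a count with its size-biased version is the coupling idea of the Stein--Chen method~\cite{BHJ,Ross}. Our coupling is only approximately monotone; Daly and Johnson~\cite{DJ} give general two-moment bounds under relaxed monotonicity assumptions. We use none of these results as inputs. The only estimate we quote, beyond textbook inequalities, is Hoeffding's bound for a sum of random signs.

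\subsection{Results and proof strategy}
We prove the criterion of \cite[Theorem~2.2]{LZ} in full, including convergence in total variation.

Section~\ref{sec:pairs} bounds the second factorial moment. Bernoulli's inequality shows, at every width, that adjacent solutions produce an excess which the other distances cannot cancel. When $a_N\to0$, a cut at distance $N/\sqrt K$ gives the matching upper bound.

Section~\ref{sec:planting} contains the two main simplifications. First, we plant a solution by resampling the clauses it falsifies. This destroys only $O(a_N)$ solutions on average, so the second-moment estimate already implies the Poisson limit. Second, we count cubes of solutions directly, choosing one direction from each of $d$ blocks of variables. The second moment of this count has a product bound, and the resulting inequality covers the boundary and all smaller widths together.

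\section{Model and main result}\label{sec:model}
\subsection{The ensemble and the planted law}
The width $K=K(N)$ is any integer sequence with $2\le K\le N$. The formula $F$ has $M=M(N)$ independent clauses, each uniform among the $2^K\binom NK$ clauses on $K$ distinct variables. Its number of solutions is $X$. Set
\[
 p=2^{-K},\quad q=1-p,\quad a_N=Np,\quad
 \lambda_N=\E X=2^Nq^M,\quad R_N=\frac{\E[X(X-1)]}{\lambda_N^2}.
\]
Our standing assumption is
\begin{equation}\label{eq:critical}
 \lambda_N\longrightarrow\lambda\in(0,\infty).
\end{equation}
Limits are taken along an arbitrary increasing sequence of values of $N$, so every statement also applies to subsequences.

Put $C=Mp/q$. Since $p\le-\ln q\le p/q$ and $-M\ln q=N\ln2-\ln\lambda_N$,
\begin{equation}\label{eq:C}
 N\ln2-\ln\lambda_N\le C\le\frac{N\ln2-\ln\lambda_N}{q}.
\end{equation}
In particular $C=N\ln2+O(1+a_N)=O(N)$.

Fix an assignment $\sigma$, and let $\Ps$ and $\Es$ refer to $F$ conditioned on $\sigma\models F$. Under this planted law the clauses are independent and uniform among those that $\sigma$ satisfies. By symmetry among assignments, $j\,\PP(X=j)=2^N\PP(\sigma\models F,\,X=j)$. This gives the size-bias identities
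\begin{equation}\label{eq:sizebias}
 \Ps(X=j)=\frac{j\,\PP(X=j)}{\lambda_N},
 \qquad \Es[X-1]=\lambda_NR_N.
\end{equation}

\subsection{Statements}
\begin{theorem}[Width criterion; Liu and Zhao]\label{thm:criterion}
If~\eqref{eq:critical} holds, each of the following conditions implies the other two:
\begin{enumerate}
\item $a_N\to0$, that is, $K-\log_2N\to+\infty$;
\item $R_N\to1$;
\item $X\Rightarrow\Poi(\lambda)$.
\end{enumerate}
When they hold, the law of $X$ tends to $\Poi(\lambda)$ in total variation.
\end{theorem}

The subcube estimate used for necessity also recovers \cite[Theorem~2.4]{LZ}.

\begin{corollary}[Small widths; Liu and Zhao]\label{cor:collapse}
Assume~\eqref{eq:critical} and $a_N\to\infty$. Then $\PP(X>0)\to0$ and $R_N\to\infty$.
\end{corollary}

\section{Pair correlations}\label{sec:pairs}
\subsection{The exact formula}
Let $\tau$ be at Hamming distance $h$ from $\sigma$. The two assignments agree on all variables of a random clause with probability
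\begin{equation}\label{eq:rho}
 \rho(h)=\binom{N-h}{K}\Big/\binom NK\le(1-h/N)^K\le e^{-Kh/N}.
\end{equation}
They both satisfy the clause with probability $1-2p+p\rho(h)$. Dividing by $q^2$ and summing over $\tau\ne\sigma$, we obtain
\begin{equation}\label{eq:ratio}
 R_N=\sum_{h=1}^Nw_hr_h,\qquad
 w_h=2^{-N}\binom Nh,\qquad
 r_h=\left(1+\frac{p(\rho(h)-p)}{q^2}\right)^M.
\end{equation}
Here $\lambda_Nw_hr_h$ is the planted expectation of the number of solutions at distance $h$ from $\sigma$. Let $D$ be the number of solutions at distance one.

\subsection{A lower bound at every width}
\begin{lemma}\label{lem:lower}
Under~\eqref{eq:critical}, $R_N\ge1+\Es D/\lambda_N-o(1)$.
\end{lemma}
\begin{proof}
Bernoulli's inequality gives $r_h\ge\ell_h:=1+C(\rho(h)-p)/q$. A uniform assignment agrees with $\sigma$ on any given $K$ variables with probability $p$. Hence $\sum_{h=0}^Nw_h\rho(h)=p$, and $\sum_{h=0}^Nw_h\ell_h=1$. Since $\ell_h=O(N)$,
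\[
 \sum_{h\ge2}w_hr_h\ge1-w_0\ell_0-w_1\ell_1=1-O(N^22^{-N}).
\]
The remaining term of~\eqref{eq:ratio} is $w_1r_1=\Es D/\lambda_N$.
\end{proof}

\subsection{An upper bound above the boundary}
\begin{lemma}\label{lem:upper}
Under~\eqref{eq:critical}, if $a_N\to0$ then $R_N\to1$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:lower}, only the upper bound is needed. We have $K\to\infty$ and $C=N\ln2+O(1)$. Also $r_h\le e^{C\rho(h)}$, because $\rho(h)-p\le q\rho(h)$. Write $x=h/N$.

\emph{Distances $1\le h\le N/\sqrt K$.}
By~\eqref{eq:rho}, $\rho(h)\le1/(1+Kx)$. Together with $\binom Nh\le(e/x)^h$, this yields
\[
 w_hr_h\le O(1)\binom Nh2^{-N(1-\rho(h))}
 \le O(1)\left(\frac ex\,2^{-K/(1+Kx)}\right)^h.
\]
If $x\le K^{-2}$, then $K/(1+Kx)\ge K-1$ and $1/x\le N$, so the base of the last power is at most $2ea_N$. If $K^{-2}<x\le K^{-1/2}$, it is at most $eK^22^{-\sqrt K/2}$. Both bounds tend to zero. Summing a geometric series shows that these distances contribute $o(1)$.

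\emph{Distances $h>N/\sqrt K$.}
Put $y=1-2x$ and use~\eqref{eq:rho} again. If $y\le1/K$, then $\rho(h)\le p(1+y)^K\le ep$. If $y>1/K$, then $\rho(h)\le e^{-\sqrt K}\le K^2e^{-\sqrt K}y^2$. As $C\le N$ for large $N$, in either case
\[
 C\rho(h)\le\eta(1+Ny^2),\qquad
 \eta:=ea_N+K^2e^{-\sqrt K}\longrightarrow0.
\]
When $h$ has the law $(w_h)_{0\le h\le N}$, the variable $Ny=N-2h$ is a sum of $N$ independent uniform signs. Hoeffding's inequality~\cite{Hoeffding} states that $\PP(Ny^2>t)\le2e^{-t/2}$ for $t\ge0$. These distances therefore contribute at most
\[
 e^\eta\,\E e^{\eta Ny^2}
 \le e^\eta\left(1+\int_0^\infty\eta e^{\eta t}\,2e^{-t/2}\,dt\right)
 =1+o(1).\qedhere
\]
\end{proof}

\section{Planting and the Poisson criterion}\label{sec:planting}
\subsection{Resampling and Poisson sufficiency}
\begin{proposition}\label{prop:poisson}
Under~\eqref{eq:critical}, if $a_N\to0$ then the law of $X$ tends to $\Poi(\lambda)$ in total variation.
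\end{proposition}
\begin{proof}
Obtain $F^\star$ from $F$ by replacing each clause that $\sigma$ falsifies with an independent uniform clause that $\sigma$ satisfies. Then $F^\star$ has the planted law. Let $Y$ count its solutions other than $\sigma$, and let $W$ count the solutions of $F$ that fail to satisfy $F^\star$.

An assignment $\tau$ is counted by $W$ only if, for some $i\le M$, the $i$th clause of $F$ is falsified by $\sigma$, its replacement is falsified by $\tau$, and $\tau$ satisfies the other $M-1$ clauses of $F$. By independence and a union bound,
\[
 \E W\le2^N\cdot M\cdot p\cdot\frac pq\cdot q^{M-1}
 =\frac{\lambda_NCp}{q}=O(a_N).
\]
Every solution of $F$ other than $\sigma$ is counted by $Y$ or by $W$, so $(X-Y)_+\le W+\ind_{\{\sigma\models F\}}$. By~\eqref{eq:sizebias} and Lemma~\ref{lem:upper},
\begin{align*}
 \E|X-Y|&=\E[Y-X]+2\,\E(X-Y)_+\\
 &\le\lambda_N(R_N-1)+2\,\E W+2^{1-N}\lambda_N\longrightarrow0.
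\end{align*}
Thus $\PP(X\ne Y)\to0$. For each fixed $j\ge0$, \eqref{eq:sizebias} now gives
\[
 (j+1)\,\PP(X=j+1)=\lambda_N\PP(Y=j)=\lambda\,\PP(X=j)+o(1).
\]
The laws of $X$ are tight because $\E X$ is bounded. Any subsequential limit $(\pi_j)$ satisfies $(j+1)\pi_{j+1}=\lambda\pi_j$, and so $\pi_j=e^{-\lambda}\lambda^j/j!$. Hence $\PP(X=j)\to\pi_j$ for every $j$. The total variation distance $\sum_j(\pi_j-\PP(X=j))_+$ tends to zero by dominated convergence.
\end{proof}

\subsection{Subcubes through the planted solution}
For $S\subseteq[N]$, let $E_S$ be the event that all $2^{|S|}$ assignments agreeing with $\sigma$ outside $S$ are solutions.

\begin{lemma}[Subcube bound]\label{lem:cube}
Assume~\eqref{eq:critical} and $\liminf a_N>0$. For every fixed integer $d\ge1$,
\[
 \Ps(E_S\text{ holds for some $S$ of size }d)
 \ge(1-o(1))\left(1+\frac{2d}{a_N}\right)^{-d}.
\]
\end{lemma}
\begin{proof}
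The hypothesis implies $K=O(\log N)$. For one planted clause, let $G$ be the nonempty set of variables whose literals are true under $\sigma$. For nonempty $T$, we have $G=T$ exactly when the clause uses every variable of $T$ and has one particular sign pattern. Thus
\begin{equation}\label{eq:trueset}
 \Ps(G=T)\le\frac pq\left(\frac KN\right)^{|T|},
 \qquad \Ps(G=\{i\})=b:=\frac{pK}{qN}.
\end{equation}
Flipping the variables of $G$ falsifies the clause, while leaving any of them unflipped keeps it satisfied. So $E_S$ holds if and only if no clause has $G\subseteq S$.

Put $\theta=e^{-Mb}$, and note that $Mb=CK/N=O(K)$. For $|S|=d$, summing~\eqref{eq:trueset} over $T\subseteq S$ gives $\Ps(G\subseteq S)=db(1+O_d(K/N))$. Since $b=O(K/N)$,
\[
 \Ps(E_S)=\exp\{-dMb+O_d(K^2/N)\}=(1+o(1))\theta^d.
\]
On $E_S\cap E_{S'}$, no clause has $G=\{i\}$ with $i\in S\cup S'$. Hence
\[
 \Ps(E_S\cap E_{S'})\le(1-|S\cup S'|\,b)^M\le\theta^{|S\cup S'|}.
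\]

Fix $d$ disjoint blocks of $n=\lfloor N/d\rfloor$ variables. Among the $n^d$ sets $S$ consisting of one variable from each block, let $Q$ count those for which $E_S$ holds. The sum of $\theta^{|S\cup S'|}$ over ordered pairs of such sets factors over the blocks, so
\[
 \Es Q=(1+o(1))(n\theta)^d,\qquad
 \Es Q^2\le(n\theta+n^2\theta^2)^d.
\]
By the Cauchy--Schwarz inequality,
\[
 \Ps(Q>0)\ge\frac{(\Es Q)^2}{\Es Q^2}
 \ge(1-o(1))\left(1+\frac1{n\theta}\right)^{-d}.
\]
Finally,~\eqref{eq:C} gives $Mb\le(K/q)\ln2+o(1)$, and $K/q=K+K/(2^K-1)\le K+2/3$. Therefore $\theta\ge(1-o(1))2^{-2/3}p$, and $n\theta\ge a_N/(2d)$ for large $N$.
\end{proof}

\subsection{Necessity and completion of the criterion}
\begin{proof}[Proof of Theorem~\ref{thm:criterion}]
If (1) holds, Lemma~\ref{lem:upper} gives (2), and Proposition~\ref{prop:poisson} gives (3) in total variation. If (1) fails, pass to a subsequence along which $a_N\ge\epsilon>0$. We show that (2) and (3) both fail along it.

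Lemma~\ref{lem:cube} with $d=1$ shows that $\Es D\ge\Ps(D\ge1)$ has a positive lower limit. By Lemma~\ref{lem:lower}, $\liminf R_N>1$, so (2) fails.

Suppose that (3) holds, and let $Z\sim\Poi(\lambda)$. By~\eqref{eq:sizebias}, $\Ps(X=j)\to\PP(1+Z=j)$ for every $j$. Summing over $j<2^d$ gives $\Ps(X\ge2^d)\to\PP(1+Z\ge2^d)$ for every fixed $d$. The event in Lemma~\ref{lem:cube} forces $X\ge2^d$, and therefore
\[
 (1+2d/\epsilon)^{-d}\le\PP(1+Z\ge2^d)\le2e^\lambda\,2^{-2^d}.
\]
The last step is Markov's inequality with $\E2^Z=e^\lambda$. The logarithm of the left side has order $-d\ln d$, while that of the right side has order $-2^d$. This is a contradiction for large $d$, so (3) fails.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:collapse}]
Lemma~\ref{lem:cube} gives $\Ps(X\ge2^d)\to1$ for every fixed $d$. By~\eqref{eq:sizebias}, $\PP(X>0)=\lambda_N\Es[1/X]\to0$ and $\lambda_NR_N=\Es[X-1]\to\infty$.
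\end{proof}

\section{Discussion}
\subsection{Comparison of the proofs}
Table~\ref{tab:comparison} lists what each implication requires. The proofs in~\cite{FLL,LZ} randomize the number of clauses so that planting becomes exactly monotone. With $M$ fixed, the failure of monotonicity costs only $\E W=O(a_N)$, which vanishes under the very hypothesis of the theorem. In the other direction, the Poisson tail at $2^d$ is doubly exponentially small in $d$. The crude bound of Lemma~\ref{lem:cube} is therefore enough, and it does not require $a_N$ to converge or $K$ to grow.

\begin{table}[ht]
\centering\small
\setlength{\tabcolsep}{4pt}
\begin{tabular}{@{}l>{\raggedright\arraybackslash}p{.44\textwidth}>{\raggedright\arraybackslash}p{.36\textwidth}@{}}
\toprule
Step & Proof in~\cite{LZ} & Present proof\\\midrule
$(1)\Rightarrow(2)$ & Five distance ranges, an entropy bound, and a reduction to $K=O(\log N)$ & A pointwise bound on each side of $N/\sqrt K$, with no reduction\\[3pt]
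$(1)\Rightarrow(3)$ & Poissonization, the Stein--Chen bound, and de-Poissonization & Resampling and a union bound\\[3pt]
$(2)\Rightarrow(1)$ & Exact boundary moment; separate case $a_N\to\infty$ & Bernoulli's inequality and Lemma~\ref{lem:cube} with $d=1$\\[3pt]
$(3)\Rightarrow(1)$ & Limit law of free directions, compatibility lemma, and tail comparison; separate case $a_N\to\infty$ & Lemma~\ref{lem:cube} and the same tail comparison\\\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:criterion}.}
\label{tab:comparison}
\end{table}

\subsection{The finite boundary}
The finer estimates of~\cite{LZ} give information beyond the criterion. They identify the limiting variance $\lambda e^a$ when $a_N\to a\in(0,\infty)$. For $\lambda<1$ and bounded $a_N$, they also show that $\PP(X=0)$ and $\PP(X=1)$ both stay away from zero. Those separate results, \cite[Theorems~2.3 and~2.5]{LZ}, are neither used nor reproved here.

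\section{Conclusion}
Under $\E X\to\lambda\in(0,\infty)$, the width criterion follows from two facts about planting. If $N2^{-K}\to0$, resampling raises the solution count by exactly one with high probability, and this forces the Poisson law. If $N2^{-K}$ stays away from zero, the planted assignment lies in a cube of solutions too often for either the Poisson tail or the Poisson second moment.

\end{document}
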